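# *Sharp Bounds on the Minimax Gain over the Empirical Estimator of Spectral Risk Measures*

Claude

*Autonomous unpublished manuscript*

Biswas and Sen report that a kernel estimator of a spectral risk measure (SRM) has smaller mean squared error (MSE) than the empirical estimator. We determine the largest order of improvement open to any estimator, when the criterion is the maximal MSE for i.i.d. losses under a power tail bound of index greater than two. For every spectrum whose SRM is finite on this class, the gain at sample size $n$ is a factor of at most $O(\log n)$. Its logarithmic average over the sample sizes up to $n$ is $O(\log\log n)$. Both orders are attained: one fixed spectrum allows a gain of order $\log n$ along a subsequence, and another allows a gain of order $\log\log n$ at all large $n$. The gain is bounded for expected shortfall and for the exponential, proportional odds, proportional hazards and Gaussian spectra. We also prove versions for mean absolute error around an arbitrary nonnegative loss with finite SRM, which cover uniformly mixing observations with summable root coefficients.

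## 1. Introduction

Capital reserves and margins are computed from estimates of risk, and the part of the loss distribution that matters most is the part with the fewest observations. This is particularly so for the spectral risk measures of Acerbi [2002], whose weights may grow without bound in the tail.

**Definition 1** A risk spectrum is a nonnegative nondecreasing function $\phi$ on $(0,1)$ with integral one. The SRM of a loss with distribution function $F$ is
$$M_\phi(F)=\int_0^1\phi(u)F^{-1}(u)\,du .$$

Put $g(s)=\int_{1-s}^1\phi(u)\,du$. This distortion is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. Let $X_{n1}\le\dots\le X_{nn}$ be the ordered losses. Any function $t$ with $t(0)=0$ and $t(1)=1$ defines an $L$-statistic
$$T_t=\sum_{i=1}^n\Big[t\Big(\frac{n-i+1}{n}\Big)-t\Big(\frac{n-i}{n}\Big)\Big]X_{ni}. \tag{1}$$
The empirical estimator is $\widehat M_\phi=T_g$. If $t$ is concave and nondecreasing, $T_t$ is a coherent estimator (see Aichele et al. [2025]).

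Shorack [1972] proved asymptotic normality of $L$-statistics under power bounds on the weights and quantiles. Mason and Shorack [1992] gave necessary and sufficient conditions for regularly varying weights, and Tsukahara [2014] treated dependent losses. Pandey et al. [2019] and Prashanth and Bhat [2019] obtained concentration bounds for bounded spectra. Bartl and Tangpi [2023] gave finite sample rates for plug-in estimators of law invariant risk measures, and showed that the rate need not be $n^{-1/2}$.

Several authors have asked whether another estimator does better. For expected shortfall (ES), Chen [2008] found that kernel smoothing does not reduce the asymptotic variance. Bartl and Eckstein [2024] constructed an ES estimator with better deviation bounds under heavy tails. For general SRMs, Biswas and Sen [2019] proposed a transformed kernel estimator. Their Assumption (A) allows unbounded spectra and power tails. In their Tables 1 and 2, the ratio of the MSE of their estimator to that of the empirical estimator ranges from $0.55$ to just below $1$.

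These results leave open how large an improvement is possible. We know of no earlier comparison of $\widehat M_\phi$ with the minimax risk that holds for an arbitrary spectrum. We give such a comparison, with sharp orders.

The mechanism is as follows. A sample resolves about $\log n$ dyadic ranges of tail probability. The random errors from these ranges add in squares, whereas the biases of $\widehat M_\phi$ all have one sign and add linearly. Removing the bias can therefore save a factor $\log n$ in MSE. However, a corner of $g$ must be rounded for most of its bias to be removable, and the bias from a rounded corner fades as $n$ grows. Corners that stay sharp allow only a factor $\log\log n$.

The tools have well known sources. One lower bound uses the Hellinger modulus of Donoho and Liu [1991]. The other uses the moment matching method of Lepski et al. [1999] and Cai and Low [2011], and the Fourier correction in section 4 also follows Lepski et al. [1999]. Jiao et al. [2015] and Wu and Yang [2016] used related ideas to improve on plug-in entropy estimators by a logarithmic factor. Neighbourhoods with likelihood ratio at most two were used for the mean by Dang et al. [2023].

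Section 2 defines the gain. Section 3 bounds it, for independent and then for dependent observations. Section 4 constructs spectra and estimators that attain the bounds. Section 5 treats the usual spectra and section 6 concludes. The proofs are in the Appendix.

## 2. The Minimax Gain

Let $\mathcal P$ be the class of all distributions with
$$-u^{-\gamma}\le F^{-1}(u)\le(1-u)^{-\gamma},\qquad 0<u<1 .$$
Up to scale, this is the quantile bound in Assumption (A) of Biswas and Sen [2019], with equal exponents in the two tails. For $\gamma=1/3$ it contains their three i.i.d. simulation models after rescaling.

*Assumption 1:* $0<\gamma<1/2$ and $\int_0^1\phi(u)(1-u)^{-\gamma}du<\infty$.

Thus the variance and the SRM are finite on $\mathcal P$. No smoothness of $\phi$ or $F$ is required.

**Definition 2** For $n$ i.i.d. observations let
$$\mathcal E_n=\sup_{F\in\mathcal P}E_F\big(\widehat M_\phi-M_\phi(F)\big)^2,\qquad \mathcal R_n=\inf_T\sup_{F\in\mathcal P}E_F\big(T-M_\phi(F)\big)^2 .$$
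The minimax gain is $\Lambda_n=\mathcal E_n/\mathcal R_n\ge1$.

The infimum is over all estimators, so it includes kernel estimators with any transformation and any data driven bandwidth. An upper bound on $\Lambda_n$ is a lower bound on the maximal risk of each of them.

## 3. Bounds on the Gain

### 3.1. *Independent Observations*

**THEOREM 3.1** *Under Assumption 1, for every $n\ge1$,*
$$\Lambda_n\le C\log\big(e\,n\,g(1/n)\big)\le C\log\big(e\min\{n,\|\phi\|_\infty\}\big),$$
*where $C$ depends only on $\gamma$.*

The logarithm disappears for smooth spectra, even unbounded ones.

*Assumption 2:* $g$ is twice continuously differentiable on $(0,1/2)$, and $s^2|g''(s)|\le A\,g(s)$ there.

**THEOREM 3.2** *Under Assumptions 1 and 2, $\Lambda_n\le C$ for every $n$, where $C$ depends only on $\gamma$ and $A$.*

Our main result shows that no spectrum can sustain a gain of order $\log n$.

**THEOREM 3.3** *Under Assumption 1, for every $N\ge16$,*
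$$\frac1{\log N}\sum_{n=1}^N\frac{\Lambda_n}{n}\le C\log\log N,$$
*where $C$ depends only on $\gamma$. In particular, $\liminf_n\Lambda_n/\log\log n\le C$.*

**Proof:** The three theorems are proved in Appendix C.

### 3.2. *Dependent Case*

For absolute error the same bounds hold around each nonnegative loss distribution, with no tail bound, and they allow dependence.

*Assumption 3:* $\{X_i\}$ is stationary, and $\operatorname{Var}\sum_{i=1}^nf(X_i)\le\tau n\operatorname{Var}f(X_1)$ for all $n$ and all bounded measurable $f$.

For a uniformly mixing sequence with coefficients $\varphi(i)$, Ibragimov's covariance inequality gives $\tau=1+4\sum_i\varphi(i)^{1/2}$. Assumption 3 is therefore weaker than the condition $\sum_i i^2\varphi(i)^{1/2}<\infty$ of Biswas and Sen [2019].

For a law $F$ on $[0,\infty)$, let $\mathcal N(F)$ consist of the laws $F'$ on $[0,\infty)$ with $F'(B)\le2F(B)$ for every Borel set $B\subset(0,\infty)$. The mass at zero is unrestricted. Put
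$$R_n(F)=\inf_T\sup_{F'\in\mathcal N(F)}E_{F'}|T-M_\phi(F')| .$$
Here $T$ receives $n$ i.i.d. observations from $F'$ and may be designed with knowledge of $F$.

**THEOREM 3.4** *Let Assumption 3 hold, with marginal law $F$ on $[0,\infty)$ and $0<M_\phi(F)<\infty$. Then the bounds of Theorems 3.1 and 3.3 hold for*
$$\Lambda_n(F)=\big(E|\widehat M_\phi-M_\phi(F)|\big)^2\big/R_n(F)^2,$$
*with $C$ depending only on $\tau$. Under Assumption 2, $\Lambda_n(F)$ is bounded by a constant depending only on $\tau$ and $A$.*

**Proof:** Given in Appendix C.

## 4. Estimators That Attain the Bounds

Fix $\gamma\in(0,1/2)$. Put $b=1/2-\gamma$ and $a_k=2^{-k}$. For $k\ge1$, let $\nu_k$ be proportional to $2^{bk}$, with $\sum_k\nu_ka_k=1$. Both spectra below are at most $C(1-u)^{-b}$, so they satisfy Assumption 1. The observations are i.i.d., and the constants in $\asymp$ depend only on $\gamma$.

For the first example, let $K_{-1}=0$, and let $K_j=2^{2^j}$ and $n_j=2^{K_j}$ for $j\ge0$. For $K_{j-1}<k\le K_j$, let $g_k$ be the Bernstein polynomial of degree $n_j$ of the function $\min(s,a_k)$. It is concave and nondecreasing. Define
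$$g=\sum_{k\ge1}\nu_kg_k,\qquad t_j(v)=\sum_{k\le K_{j-1}}\nu_kg_k(v)+\sum_{k>K_{j-1}}\nu_k\min(v,a_k). \tag{2}$$

**THEOREM 4.1** *For the distortion (2), along $n=n_j\to\infty$,*
$$\mathcal E_n\asymp\frac{(\log n)^2}{n},\qquad\mathcal R_n\asymp\frac{\log n}{n},\qquad\Lambda_n\asymp\log n .$$
*The coherent estimator $T_{t_j}$ attains the order of $\mathcal R_n$.*

The second example is a mixture of expected shortfalls at dyadic levels:
$$g(s)=\sum_{k\ge1}\nu_k\min(s,a_k). \tag{3}$$
For large $n$ put
$$K=\lfloor\log_2n\rfloor,\quad K'=K-\lceil\sqrt K\rceil,\quad\Omega=\sqrt{\tfrac12\log K},\quad\sigma_k=\sqrt{a_k(1-a_k)/n}.$$
Define a deconvolution kernel $f$ and a correction $r$ by
$$f_0(y)=\frac1\pi\int_0^\Omega\frac{e^{\omega^2/2}-1}{\omega^2}\cos(\omega y)\,d\omega,\qquad f(y)=f_0(y)\Big(1-\frac{|y|}K\Big)_+,$$
$$r(v)=\sum_{k=1}^{K'}\nu_k\sigma_kf\Big(\frac{v-a_k}{\sigma_k}\Big).$$

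**THEOREM 4.2** *For the distortion (3), for all sufficiently large $n$,*
$$\mathcal E_n\asymp\frac{(\log n)^2}{n},\qquad\mathcal R_n\asymp\frac{(\log n)^2}{n\log\log n},\qquad\Lambda_n\asymp\log\log n .$$
*The $L$-statistic $T_{g+r}$ attains the order of $\mathcal R_n$.*

**Proof:** Both theorems are proved in Appendix C.

*Remark* 1 In both examples the order of $\mathcal E_n$ is attained by the squared bias at one fixed law $F_*$. This is the law of $2^{\gamma G}-1$, where $G$ is integer valued with $P(G\ge k)=2^{-k}$ for $k\ge0$. Members of $\mathcal N(F_*)$ belong to $\mathcal P$ after division by $2^\gamma$. Hence the orders $\log n$ and $\log\log N$ in Theorem 3.4 are also sharp.

## 5. Particular Risk Aversion Functions

The following distortions correspond to spectra discussed by Biswas and Sen [2019]. Here $\beta>0$, $0<\theta\le1$, and $\Phi$ is the standard normal distribution function. Differentiation shows that each satisfies Assumption 2 with the stated $A$.

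| Spectrum | $g(s)$ | $A$ |
|---|---|---|
| Exponential | $(1-e^{-\beta s})/(1-e^{-\beta})$ | $2$ |
| Proportional odds | $s/(\theta+(1-\theta)s)$ | $1/2$ |
| Proportional hazards | $s^\theta$ | $1/4$ |
| Gaussian | $\Phi(\Phi^{-1}(s)-\log\theta)$ | $\sqrt{\pi/2}\,\log(1/\theta)$ |

Under Assumption 1 the gain is therefore bounded in all four cases. In the first three, the bound does not depend on the risk aversion parameter. ES has a bounded spectrum and is covered by Theorem 3.1.

**COROLLARY 5.1** *Let $g(s)=s^\theta$, with $0<\gamma<1/2$ and $\gamma<\theta\le1$, and put $\delta=\theta-\gamma$. As $n\to\infty$,*
$$\mathcal R_n\asymp\mathcal E_n\asymp\begin{cases}n^{-1},&\delta>1/2,\\ n^{-1}\log n,&\delta=1/2,\\ n^{-2\delta},&\delta<1/2.\end{cases}$$

**Proof:** Given in Appendix C.

This $\delta$ is the exponent in Assumption (A) of Biswas and Sen [2019], whose root-$n$ limit theorem is stated for any $\delta>0$. When $\delta\le1/2$, no estimator has MSE of order $1/n$ uniformly over the class.

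## 6. Conclusion

Over the class $\mathcal P$, the empirical estimator has the minimax order for all the spectra in section 5. For other spectra it can be beaten by an unbounded factor. The largest such factor has order $\log n$, and the largest that can be sustained has order $\log\log n$. The estimators that attain these gains undo the smoothing of $g$ caused by sampling.

The results concern orders of maximal risk. They do not identify the best constants, and they are compatible with gains at particular distributions, such as those seen in simulations.

## Appendix A: Some Known Results

**(F1)** There is $\kappa>0$ such that, for every even $L\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $L$ and $\int|y|\,d(\pi_1-\pi_0)\ge\kappa/L$. This is Lemma 1 of Cai and Low [2011], combined with Bernstein's bound for polynomial approximation of $|y|$.

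**(F2)** A 1-Lipschitz function on $[-1,1]$ is uniformly within $C/L$ of a polynomial of degree $L$ (Jackson's theorem; see DeVore and Lorentz [1993]).

**(F3)** Let $(A_i,B_i)$, $i\le n$, be i.i.d. pairs of binary variables with correlation $\varrho$. Any function of $(A_i)$ and any function of $(B_i)$ have absolute correlation at most $|\varrho|$ (Witsenhausen [1975]).

**(F4)** Let $Z_n$ be a standardized binomial $(n,s)$ variable and $Z$ a standard normal variable. For every 1-Lipschitz $f$, $|Ef(Z_n)-Ef(Z)|\le C(ns(1-s))^{-1/2}$ (see Chen et al. [2011], Chapter 4).

## Appendix B: Dyadic Bounds on the Risk

Write $M=M_\phi$ and $K=\lfloor\log_2n\rfloor$. Constants in Lemmas B.1–B.5 are absolute unless a subscript says otherwise. Later constants may depend on $\gamma$.

Extend $g$ by $1$ on $(1,\infty)$. Let $g'$ be its right derivative and $\nu=-g''$ its curvature measure. By concavity, both one-sided derivatives at $s>0$ are at most $g(s)/s$, and
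$$|g(v)-g(s)|\le g(s)|v-s|/s,\qquad v\ge0 . \tag{B1}$$

Let $F$ be a law on $[0,\infty)$ with survival function $S$ and $M(F)<\infty$. Define a measure on $(0,1]$ by $\mu(B)=\operatorname{Leb}\{x\ge0:S(x)\in B\}$. Then $q(u)=\mu((u,1])=F^{-1}(1-u)$. Conversely, any measure that is finite on each $(u,1]$ determines a law in this way.

For i.i.d. data we take $X_i=q(U_i)$ with $U_i$ uniform, and put $\Gamma_n(s)=n^{-1}\#\{i\le n:U_i<s\}$. For dependent data, $\Gamma_n(S(x))$ stands for the empirical survival function at $x$. In both cases
$$M(F)=\int g(s)\,\mu(ds),\qquad T_t=\int t(\Gamma_n(s))\,\mu(ds).$$
For $k\ge0$ let $J_k=(2^{-k-1},2^{-k}]$ and $m_k=\int_{J_k}g\,d\mu$. Put
$$\rho_n(F)=\Big(\frac1n\sum_{k=0}^K2^km_k^2\Big)^{1/2}+\sum_{k>K}m_k .$$

We next measure the curvature at each level and resolution. Let $\chi$ equal $2$ on $(\frac14,\frac12]$, $1$ on $(\frac12,1]$, $-1$ on $(1,2]$, and $0$ elsewhere. For $k\ge1$ put
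$$\chi_k(u)=\chi(2^ku),\qquad\psi_k(s)=\int_0^s\chi_k(u)\,du,\qquad I_k=J_{k+1}\cup J_k\cup J_{k-1}.$$
Then $0\le\psi_k(s)\le s$, with $\psi_k(s)=s$ on $J_k$ and $\psi_k=0$ outside $I_k$. The function
$$H_k(x)=\int_{I_k}g(s+x\psi_k(s))\,\mu(ds),\qquad x>-1,$$
is concave. Its curvature measure $\lambda_k=-H_k''$ satisfies
$$\lambda_k([-z,z])=\int_{I_k}\psi_k(s)\,\nu\big([s-z\psi_k(s),s+z\psi_k(s)]\big)\,\mu(ds). \tag{B2}$$
For integers $j$ define
$$w_k=2^{k/2+1}\int_{I_k}g\,d\mu,\qquad c_{k,j}=\begin{cases}2^{k/2}\lambda_k\big([-2^{(k-j)/2},2^{(k-j)/2}]\big),&j\ge k+2,\\ w_k,&j<k+2.\end{cases}$$
The slopes of $g$ on $[s/2,\infty)$ lie in $[0,2g(s)/s]$. So the slopes of $H_k$ on $[-\frac12,\frac12]$ lie in $[0,2^{-k/2}w_k]$, and
$$0\le c_{k,j+1}\le c_{k,j}\le w_k . \tag{B3}$$
Finally, put
$$W_K=\Big(\sum_{k=1}^Kw_k^2\Big)^{1/2},\qquad B_K=\sum_{i\ge0}2^{-i/2}\sum_{k=1}^Kc_{k,K-i}.$$
The definitions give $W_K\le C\sqrt n\,\rho_n(F)$.

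**Lemma B.1** *Under Assumption 3, $E|\widehat M_\phi-M(F)|\le C_\tau\big(\rho_n(F)+n^{-1/2}B_K\big)$.*

**Lemma B.2** *We have $B_K^2\le CW_K^2\log(e\,n\,g(1/n))$. Under Assumption 2, $B_K\le C_AW_K$.*

**Lemma B.3** *We have $\rho_n(F)\le CR_n(F)$.*

**Lemma B.4** *There is an absolute integer $h_0\ge0$ with the following property. Let $h\ge1$ be an integer with $2^h\ge\log_2(K+2)$, and put $h'=h+h_0$. If $\mathcal K\subset\{1,\dots,K-h-2\}$ lies in one residue class modulo 3, then*
$$\sum_{k\in\mathcal K}c_{k,K+h'}\le C2^{h/2}\sqrt n\,R_n(F)+C\sum_{k\in\mathcal K}(c_{k,K-h}-c_{k,K+h'}). \tag{B4}$$

**Lemma B.5** *Let $w_k,c_{k,j}$ be any arrays satisfying (B3), and form $W_K,B_K$ from them. Let $r_n>0$. Suppose that, for every $n$, $W_K\le r_n$ and the conclusion of Lemma B.4 holds with $r_n$ in place of $\sqrt nR_n(F)$. Then for $N\ge16$,*
$$\sum_{n=1}^N\frac1n\Big(\frac{B_{\lfloor\log_2n\rfloor}}{r_n}\Big)^2\le C\log N\log\log N .$$

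Let $\mathcal P^+$ be the set of members of $\mathcal P$ supported on $[0,\infty)$. They satisfy $\mu(J_k)\le2^{(k+1)\gamma}$.

**Lemma B.6** *Let the observations be i.i.d.*

*(a) If $F\in\mathcal P^+$, $\operatorname{sd}\,t(\Gamma_n(s))\le v(s)$ and $\int v\,d\mu<\infty$, then $\operatorname{Var}T_t\le C\sum_{k\ge0}\big(\int_{J_k}v\,d\mu\big)^2$.*

*(b) If $\|t(\Gamma_n(s))-g(s)\|_2\le C\sqrt{(1-s)/n}$ for $3/4\le s\le1$, then*
$$\sup_{\mathcal P}\|T_t-M\|_2\le3\sup_{\mathcal P^+}\|T_t-M\|_2+C'n^{-1/2}.$$

## Appendix C: Proofs

**Proof of Lemma B.1.** Jensen's inequality gives $E|g(\Gamma_n(s))-g(s)|\le2g(s)$, so the blocks $k>K$ contribute at most $2\sum_{k>K}m_k$. By (B1), $J_0$ contributes at most $m_0\sqrt{2\tau/n}$. On the other blocks write
$$g(v)-g(s)=g'(s)(v-s)-\Theta(s,v),\qquad\Theta\ge0 .$$

The integral of the linear term is a centred sample mean. Its variance is at most
$$\frac\tau n\iint\frac{g(s)g(s')}{\max(s,s')}\,\mu(ds)\mu(ds')\le\frac{2\tau}n\sum_{k,l\le K}2^{-|k-l|/2}(2^{k/2}m_k)(2^{l/2}m_l)\le C_\tau\rho_n(F)^2,$$
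where the integrals run over $J_1\cup\dots\cup J_K$.

For the remainder, fix $s\in J_k$. Put $Y=|\Gamma_n(s)/s-1|$ and $z=2^{(k-K)/2}$, so that $EY^2\le2\tau z^2$. Define
$$\alpha_s(y)=s\,\nu([s-sy,s+sy])\ \text{ for }y\le\tfrac12,\qquad\alpha_s(y)=2g(s)\ \text{ for }y>\tfrac12 .$$
This function is nondecreasing. We have $\Theta(s,\Gamma_n(s))\le Y\alpha_s(Y)$, by Taylor's formula when $Y\le1/2$ and by (B1) otherwise. Since $E[Y;Y>y]\le EY^2/y$,
$$E\Theta\le z\alpha_s(z)+\sum_{i\ge1}\alpha_s(2^{i/2}z)\,E[Y;Y>2^{(i-1)/2}z]\le C_\tau z\sum_{i\ge0}2^{-i/2}\alpha_s(2^{i/2}z).$$
By (B2) and the definition of $c_{k,j}$, $\int_{J_k}\alpha_s(2^{i/2}z)\,\mu(ds)\le2^{-k/2}c_{k,K-i}$. Summing over $k$ bounds the expected remainder by $C_\tau2^{-K/2}B_K$. ∎

**Proof of Lemma B.2.** For each $i$, we have $c_{k,K-i}\le c_{k,k+2}$ for all but at most $i+2$ indices $k\le K$. The exceptional terms sum to at most $\sqrt{i+2}\,W_K$. Hence
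$$B_K\le CW_K+C\sum_{k=1}^Kc_{k,k+2}.$$

Put $G_k=2^kg(2^{-k})$ and $p_k=g'(2^{-k})$. For $s\in I_k$ we have $s\le2g(s)/G_k$ and $[s/2,3s/2]\subset(2^{-k-3},2^{-k+2}]$. So (B2) gives
$$c_{k,k+2}\le w_ke_k,\qquad e_k=(p_{k+3}-p_{k-2})/G_k .$$
Since $G_k\ge1$ and $p_{k+3}\le8G_k$,
$$e_k\le8,\qquad e_k\le9\,\frac{p_{k+3}-p_{k-2}}{1+p_{k+3}}\le9\log\frac{1+p_{k+3}}{1+p_{k-2}} .$$
Telescoping gives $\sum_{k\le K}e_k^2\le C\log(1+8G_K)$. As $G_K\le ng(1/n)$, the Cauchy–Schwarz inequality proves the first claim.

Under Assumption 2, (B2) gives $c_{k,j}\le C_Aw_k\min(1,2^{(k-j)/2})$ for $k\ge3$. Hence $\sum_{k\le K}c_{k,K-i}\le C_A\sqrt{i+1}\,W_K$, which proves the second. ∎

**Proof of Lemma B.3.** Write $R=R_n(F)$. For measurable $\xi:(0,1)\to[0,2^{-1/2}]$, draw $U$ from the subprobability density $\xi^2$ and set $X=q(U)$. With the remaining probability set $X=0$. This law belongs to $\mathcal N(F)$, and its SRM is
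$$M[\xi]=\int g\Big(\int_0^s\xi(u)^2du\Big)\mu(ds).$$

The map $x\mapsto\sqrt{1-x^2}$ is 1-Lipschitz on $[0,2^{-1/2}]$. So the squared $L^2$ distance between the root densities of two such laws is at most $2\|\xi-\xi'\|_2^2$. If $\|\xi-\xi'\|_2^2\le1/(8n)$, the laws of the samples are at total variation distance at most $1/2$. The two point inequality then gives $|M[\xi]-M[\xi']|\le4R$. Subdividing the segment between arbitrary $\xi$ and $\xi'$, we obtain
$$|M[\xi]-M[\xi']|\le CR\,(1+\sqrt n\|\xi-\xi'\|_2). \tag{C1}$$
Take $\xi=2^{-1/2}1_{(0,1/n)}$ and $\xi'=0$. Since $g(s/2)\ge g(s)/2$,
$$\sum_{k>K}m_k\le\int g(\min(s,1/n))\,\mu(ds)\le CR. \tag{C2}$$

Now let $(v_0,\dots,v_K)$ be a nonnegative unit vector. Put
$$z_k=\frac{v_k2^{k/2}}{20\sqrt n},\qquad\eta=\sum_{k=0}^K4z_k1_{J_{k+1}} .$$
Then $0\le\eta\le1/5$ and $\|\eta\|_2^2\le1/n$. By (C1), $M[x+\eta]-M[x]\le CR$ for every constant $x\in[0,1/2]$.

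For $s\in J_k$ with $k\le K$, the average of $\eta$ over $(0,s)$ is at least $z_k$. Jensen's inequality gives $\int_0^s(x+\eta)^2\ge s(x+z_k)^2$. Also,
$$\int_0^{1/2}\big[g(s(x+z_k)^2)-g(sx^2)\big]dx=\Big(\int_{1/2}^{1/2+z_k}-\int_0^{z_k}\Big)g(sx^2)\,dx\ge z_k\Big[\frac{g(s)}4-g(sz_k^2)\Big].$$
The blocks $k>K$ contribute nonnegatively to $M[x+\eta]-M[x]$. Since $z_k\le1$ and $sz_k^2\le\min(s,1/n)$ on $J_k$, integration against $\mu$ and (C2) yield $\sum_{k\le K}z_km_k\le CR$. Maximizing over $v$ completes the proof. ∎

**Proof of Lemma B.4.** Put $L=2^{h+6}$ and $\Delta_k=2^{(k-K+h)/2}\le1/2$. The intervals $I_k$, $k\in\mathcal K$, are disjoint. For $y\in[-1,1]^{\mathcal K}$,
$$p_y=1+\sum_{k\in\mathcal K}\Delta_ky_k\chi_k$$
is a probability density on $(0,1)$ bounded by $2$. The law of $q(U)$ under $p_y$ belongs to $\mathcal N(F)$, and its SRM is
$$M_y=\text{constant}+\sum_{k\in\mathcal K}H_k(\Delta_ky_k).$$
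For $i=0,1$, give the coordinates $y_k$ independent laws $\pi_i$ from (F1). Let $E_i$ denote expectation under this prior.

*Distance between the mixtures.* Change the prior of one coordinate $k$, conditionally on the others. Relative to the density with $y_k=0$, the likelihood is $\prod_{l=1}^n(1+\Delta_ky_k\chi_k(U_l))$. Under that reference density the variables $\Delta_k\chi_k(U_l)$ are i.i.d. and centred, with variance
$$\tfrac52\,2^{-k}\Delta_k^2\le5\cdot2^h/n .$$
Expand the product. Its terms are orthogonal, and those of degree at most $L$ have the same mean under both priors. By the Cauchy–Schwarz inequality, the change in total variation is at most
$$\Big(\sum_{l>L}\frac{(5\cdot2^h)^l}{l!}\Big)^{1/2}\le\Big(\sum_{l>L}(5e/64)^l\Big)^{1/2}\le2^{-L}.$$
The two mixtures are therefore at distance at most $K2^{-L}$.

The values $M_y$ lie in an interval of length at most
$$2\sum_{k\in\mathcal K}\Delta_k2^{-k/2}w_k\le C2^{h/2}\sqrt K\,R_n(F),$$
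by Lemma B.3. Projecting an estimator $T$ onto this interval does not increase its risk on the family. For the projected estimator,
$$|E_0T-E_1T|\le C2^{h/2}K^{3/2}2^{-L}R_n(F)\le CR_n(F).$$
Since $|E_iT-E_iM_y|$ is at most the maximal risk of $T$, it follows that
$$E_0M_y-E_1M_y\le CR_n(F). \tag{C3}$$

*Separation of the means.* Let $\Psi(z)=\int|y-z|\,(\pi_1-\pi_0)(dy)$. By (F2), $|\Psi|\le C/L$. The function $\Psi$ is 2-Lipschitz and $\Psi(0)\ge\kappa/L$. So $\Psi(z)\ge\kappa/(2L)$ for $|z|\le\kappa/(4L)$.

On $[-\Delta_k,\Delta_k]$, the function $H_k(x)$ differs from $-\frac12\int_{[-\Delta_k,\Delta_k]}|x-z|\lambda_k(dz)$ by an affine function. Thus
$$(E_0-E_1)H_k(\Delta_ky_k)=\frac{\Delta_k}2\int_{[-\Delta_k,\Delta_k]}\Psi(z/\Delta_k)\,\lambda_k(dz).$$
Choose $h_0$ with $64\cdot2^{-h_0/2}\le\kappa/4$. Then $2^{(k-K-h')/2}\le\kappa\Delta_k/(4L)$. Splitting the integral at this radius bounds the last display below by
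$$\frac{2^{-(K+h)/2}}{128}\Big[\frac\kappa2\,c_{k,K+h'}-C(c_{k,K-h}-c_{k,K+h'})\Big].$$
Sum over $\mathcal K$ and apply (C3). ∎

**Proof of Lemma B.5.** Put $K^*=\lfloor\log_2N\rfloor$, and let $h$ be the least integer with $2^h\ge\log_2(K^*+2)$. For $i\ge0$ define, with $0/0=0$,
$$\varepsilon_{k,K}(i)=\frac{c_{k,K-i}-c_{k,K+h'}}{w_k}\in[0,1],\qquad D_K(i)^2=\sum_{k=1}^K\varepsilon_{k,K}(i)^2 .$$
For fixed $k$, (B3) and telescoping give $\sum_K\varepsilon_{k,K}(i)\le i+h'$. Consequently
$$\sum_{K\le K^*}D_K(i)^2\le K^*(i+h'). \tag{C4}$$

Let $n\le N$. By the Cauchy–Schwarz inequality,
$$\sum_{k\le K}c_{k,K-i}\le\sum_{k\le K}c_{k,K+h'}+r_nD_K(i).$$
Apply (B4) to the three residue classes, and bound the last $h+2$ terms by $\sqrt{h+2}\,r_n$. This gives
$$\sum_{k\le K}c_{k,K+h'}\le Cr_n\big(2^{h/2}+D_K(h)\big).$$
Hence
$$(B_K/r_n)^2\le C\Big(2^h+D_K(h)^2+\sum_{i\ge0}2^{-i/2}D_K(i)^2\Big).$$
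The sum of $1/n$ over $2^K\le n<2^{K+1}$ is at most $1$. By (C4), the required sum is at most $C(K^*+1)(2^h+h+h')\le C\log N\log\log N$. ∎

**Proof of Lemma B.6.** (a) For $s'\le s<1$, the indicators of $U<s'$ and $U<s$ have correlation between $0$ and $\sqrt{s'/s}$. By (F3),
$$\operatorname{Var}T_t\le\sum_{k,l}2^{(1-|k-l|)/2}\int_{J_k}v\,d\mu\int_{J_l}v\,d\mu ,$$
and the claim follows.

(b) Let $S_n$ be the empirical survival function. The error of $T_t$ equals its error for the loss $(X+2)_+$, plus
$$\int_{-\infty}^{-2}\big[t(S_n(x))-g(S(x))\big]dx .$$
The law of $(X+2)_+/3$ belongs to $\mathcal P^+$. For $x\le-2$ we have $1-S(x)\le|x|^{-1/\gamma}\le1/4$. By Minkowski's inequality, the integral has $L^2$ norm at most $Cn^{-1/2}\int_2^\infty x^{-1/(2\gamma)}dx$, which is finite because $\gamma<1/2$. ∎

**Proof of Theorem 3.4.** Lemmas B.1–B.3 give the first bound and the bound under Assumption 2. By Lemmas B.3 and B.4, Lemma B.5 applies with $r_n=C\sqrt nR_n(F)$. Together with Lemma B.1 it gives the averaged bound. ∎

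**Proof of Theorems 3.1 and 3.2.** Put $\bar\rho_n=\sup_{\mathcal P^+}\rho_n(F)$. Members of $\mathcal N(F)$ have upper quantile functions at most $q(u/2)$. Since $M$ is positively homogeneous, for any $a>0$,
$$q(u)\le au^{-\gamma}\ \text{for all }u\quad\Longrightarrow\quad R_n(F)\le2^\gamma a\,\mathcal R_n^{1/2}. \tag{C5}$$
By Lemma B.3, $\bar\rho_n\le C\mathcal R_n^{1/2}$. The loss $X\equiv1$ shows that $\bar\rho_n\ge n^{-1/2}$. The loss equal to $n^\gamma$ with probability $1/n$, and to zero otherwise, shows that $\bar\rho_n\ge n^\gamma g(1/n)/\sqrt2$.

By (B1), and because $g(\Gamma_n)\le ng(1/n)\Gamma_n$,
$$\|g(\Gamma_n(s))-g(s)\|_2\le\frac{g(s)}{\sqrt{ns}},\qquad\|g(\Gamma_n(s))\|_2\le g(1/n)\sqrt{2ns}\quad\text{if }s\le1/n . \tag{C6}$$
In Lemma B.6(a), use the first bound for $k\le K$ and the second for $k>K$. For $F\in\mathcal P^+$ this gives
$$\operatorname{Var}\widehat M_\phi\le C\rho_n(F)^2+Cn\,g(1/n)^2\sum_{k>K}2^{-k(1-2\gamma)}\le C\bar\rho_n^2 .$$
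Lemma B.1 bounds the bias, and (B1) verifies the hypothesis of Lemma B.6(b). Therefore
$$\mathcal E_n\le C\Big(\bar\rho_n^2+\frac1n\sup_{\mathcal P^+}B_K^2\Big). \tag{C7}$$
Both theorems now follow from Lemma B.2 and $W_K\le C\sqrt n\,\bar\rho_n$. ∎

**Proof of Theorem 3.3.** Let $\bar w_k$ and $\bar c_{k,j}$ be the suprema of $w_k$ and $c_{k,j}$ over $\mathcal P^+$. These arrays satisfy (B3). We check the other hypotheses of Lemma B.5 with $r_n=C\sqrt{n\mathcal R_n}$.

Let $\mathcal K$ be a finite subset of one residue class modulo 3. For each $k\in\mathcal K$ choose $F_k\in\mathcal P^+$, with measure $\mu_k$. Let $F$ be the law whose measure is $\mu=\sum_{k\in\mathcal K}\mu_k|_{I_k}$. Then
$$q(u)\le\sum_{k:\,2^{1-k}>u}2^{(k+2)\gamma}\le Cu^{-\gamma},$$
so $R_n(F)\le C\mathcal R_n^{1/2}$ by (C5). The numbers $w_k$ and $c_{k,j}$ depend only on the restriction of the measure to $I_k$. For $k\in\mathcal K$ they are therefore the same for $F$ as for $F_k$.

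Letting $w_k(F_k)$ approach $\bar w_k$ in each residue class, Lemma B.3 gives $(\sum_{k\le K}\bar w_k^2)^{1/2}\le r_n$. Letting $c_{k,K+h'}(F_k)$ approach $\bar c_{k,K+h'}$, and using $c_{k,K-h}(F_k)\le\bar c_{k,K-h}$, Lemma B.4 gives (B4) for the barred arrays with $r_n$ in place of $\sqrt nR_n(F)$.

The quantity $B_K$ formed from the barred arrays is at least $\sup_{\mathcal P^+}B_K$. Lemma B.5 and (C7) now give the averaged bound. The statement about the lower limit follows from $\sum_{3\le n\le N}n^{-1}\log\log n\sim\log N\log\log N$. ∎

**Estimates common to Theorems 4.1 and 4.2.** The distortions in (2) and (3), including $t_j$, are concave and at most $Cs^{1/2+\gamma}$. Thus $m_k\le C2^{-k/2}$ on $\mathcal P^+$, and $\bar\rho_n^2\le CK/n$. By (C7) and Lemma B.2,
$$\mathcal E_n\le CK^2/n .$$
Put $v_n(s)=n^{-1/2}s^\gamma\min(1,(ns)^b)$. For each of these distortions, denoted by $t$, and each $F\in\mathcal P^+$, (C6) and the bound on $\mu(J_k)$ give
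$$\|t(\Gamma_n(s))-t(s)\|_2\le Cv_n(s),\qquad\int_{J_k}v_n\,d\mu\le Cn^{-1/2}\min(1,2^{b(K-k)}). \tag{C8}$$
The law $F_*$ of Remark 1 belongs to $\mathcal P^+$. Its measure has mass $d_k=(1-2^{-\gamma})2^{k\gamma}$ at $a_k$, for $k\ge1$, and
$$d_k\nu_k\sigma_k\asymp n^{-1/2},\qquad d_k\nu_ka_k\asymp2^{-k/2}. \tag{C9}$$
For $k\le K'$ we have $na_k\ge2^{\sqrt K}$, which eventually exceeds every power of $K$.

**Proof of Theorem 4.1.** Let $n=n_j$, so that $K=K_j$ and $K_{j-1}=\sqrt K$.

*Risk of $T_{t_j}$.* Let $F\in\mathcal P^+$. By (C8) and Lemma B.6(a), the variance is at most $CK/n$. We bound the bias term by term in (2).

- For $K_{j-1}<k\le K$, $E\min(\Gamma_n(s),a_k)=g_k(s)$, so the term is unbiased.
- For $k\le K_{j-1}$, apply (B1) to $g_k(s)\le\min(s,a_k)$. The bias is at most $\nu_k\int\min(1,a_k/s)\sqrt{s/n}\,\mu(ds)\le Cn^{-1/2}$.
- For $k>K$, the bias is at most $\nu_k\int\min(s,a_k)\,\mu(ds)=\nu_k\int_0^{a_k}q\le C2^{-k/2}$.

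The total bias is at most $C\sqrt{K/n}$.

For $s\ge3/4$, Chebyshev's inequality gives $0\le a_k-g_k(s)\le16a_k(1-s)/n$ for $k>K_{j-1}$. So $|t_j(s)-g(s)|\le16(1-s)/n$. With (B1) for $t_j$, this verifies the hypothesis of Lemma B.6(b). The maximal MSE over $\mathcal P$ is at most $CK/n$.

*Minimax lower bound.* For $k\le K$, the degree of $g_k$ is at least $1/a_k$, so $g_k(a_k)\ge a_k/2$. By (C9), $\rho_n(F_*)^2\ge cK/n$. Lemma B.3 and (C5) give $\mathcal R_n\ge cK/n$.

*Bias of $\widehat M_\phi$.* Let $K_{j-1}<k\le K'$ and $V=\Gamma_n(a_k)$. Given $V$, let $nV'$ be binomial $(n,V)$. Then
$$g_k(a_k)-Eg_k(V)=E(a_k-V')_+-E(a_k-V)_+ .$$
Along any choice of such $k$ as $j\to\infty$, the pair $\sigma_k^{-1}(V-a_k,V'-V)$ converges in law to two independent standard normal variables. Its second moments are bounded. Hence the last display equals $\big((\sqrt2-1)/\sqrt{2\pi}+o(1)\big)\sigma_k$, uniformly in $k$.

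By Jensen's inequality, all other contributions to the bias have the same sign. By (C9), $M(F_*)-E\widehat M_\phi\ge cK/\sqrt n$. ∎

**Proof of Theorem 4.2.** *Lower bounds.* Jensen's inequality, (F4) and (C9) give
$$M(F_*)-E\widehat M_\phi\ge\sum_{k\le K'}d_k\nu_kE(a_k-\Gamma_n(a_k))_+\ge cK/\sqrt n .$$
For $F_*$ and $j>k+2$, (B2) gives
$$c_{k,j}=2^{k/2}(d_k\nu_ka_k+d_{k+1}\nu_{k+1}a_{k+1})\asymp1,$$
which does not depend on $j$. Apply Lemma B.4 with the least permitted $h$, taking for $\mathcal K$ the positive multiples of 3 below $K-h-2$. The last sum in (B4) vanishes, so $K\le C\sqrt{n\log K}\,R_n(F_*)$. By (C5), $\mathcal R_n\ge cK^2/(n\log K)$.

*The kernel.* Let $Z$ be standard normal, and put $\zeta(x)=\min(x,0)-E\min(x+Z,0)$. This function is continuous and integrable. Its second derivative is the normal density minus the point mass at zero, so its Fourier transform is $(1-e^{-\omega^2/2})/\omega^2$. Fourier inversion gives
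$$\sup_x|Ef_0(x+Z)-\zeta(x)|\le\frac1{\pi\Omega}.$$
On $[0,\Omega]$, the function $(e^{\omega^2/2}-1)/\omega^2$ is increasing and at most $K^{1/4}/\Omega^2$. Hence, for $\Omega\ge1$, each of $|f_0(y)|$, $|f_0'(y)|$ and $|yf_0(y)|$ is at most $K^{1/4}$. The last bound follows by integration by parts. In particular $|f-f_0|\le K^{-3/4}$.

So $\tilde f(y)=\min(y,0)+f(y)$ has Lipschitz constant at most $3K^{1/4}$, and
$$\sup_x|E\tilde f(x+Z)-\min(x,0)|\le C/\Omega . \tag{C10}$$

*Variance.* Let $t=g+r$ and $F\in\mathcal P^+$. The $k$th term of $r$ is supported within $K\sigma_k=o(a_k)$ of $a_k$, uniformly in $k\le K'$. For large $n$ these supports are disjoint, and $|r(v)|\le CK^{1/4}n^{-1/2}v^\gamma$. Since $E\Gamma_n(s)^{2\gamma}\le\min(s^{2\gamma},n^{1-2\gamma}s)$, (C8) gives
$$\|t(\Gamma_n(s))-g(s)\|_2\le CK^{1/4}v_n(s). \tag{C11}$$
By Lemma B.6(a), $\operatorname{Var}T_t\le CK^{3/2}/n$.

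*Bias.* By (C8) and (C11), the blocks $k=0$ and $k\ge K'$ contribute at most $CK^{3/4}/\sqrt n$. For any remaining $s$, that is $2^{-K'}<s\le1/2$, choose $1\le k\le K'$ with $2a_k/3<s\le4a_k/3$. On $|v-s|\le s/8$, the function $t$ coincides with
$$t^*(v)=v\sum_{i<k}\nu_i+\sum_{i\ge k}\nu_ia_i+\nu_k\sigma_k\tilde f\Big(\frac{v-a_k}{\sigma_k}\Big).$$
Elsewhere $|t(v)-t^*(v)|\le Cs^{-b}|v-s|$, by (B1), the bound on $r$, and $K^{1/4}\le\sqrt{ns}$. Moreover,
$$E\big[|\Gamma_n(s)-s|;\ |\Gamma_n(s)-s|>s/8\big]\le8/n .$$
With $x=(s-a_k)/\sigma_k$ and $Y=(\Gamma_n(s)-a_k)/\sigma_k$, we obtain
$$|Et(\Gamma_n(s))-g(s)|\le Cv_n(s)\Big(|E\tilde f(Y)-\min(x,0)|+(ns)^{-1/2}\Big). \tag{C12}$$
The variable $Y$ has mean $x$ and bounded variance. There are two cases.

- If $|x|>2K$, then $\tilde f(y)=y1_{\{x<0\}}$ for $|y-x|\le K$. So $|E\tilde f(Y)-\min(x,0)|\le CK^{1/4}E[|Y-x|;|Y-x|>K]\le CK^{-3/4}$.
- If $|x|\le2K$, the standard deviation of $Y$ is $1+O(K/\sqrt{na_k})$. By (F4), $|E\tilde f(Y)-E\tilde f(x+Z)|\le CK^{5/4}/\sqrt{na_k}$, and (C10) applies.

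In both cases the right side of (C12) is at most $Cv_n(s)/\Omega$. Summing with (C8), the total bias is at most $CK/(\Omega\sqrt n)$.

Finally, for large $n$, $|r|\le1$ and $r$ vanishes on $[5/8,1]$. Thus $|t(v)-g(s)|\le C|v-s|$ for $s\ge3/4$, and Lemma B.6(b) applies. The maximal MSE of $T_t$ over $\mathcal P$ is at most $CK^2/(n\log K)$. ∎

**Proof of Corollary 5.1.** The proof of Theorem 3.2 shows that $\mathcal R_n\asymp\mathcal E_n\asymp\bar\rho_n^2$. On $\mathcal P^+$ we have $m_k\le C2^{-k\delta}$, and $q(u)=u^{-\gamma}$ gives $m_k\asymp2^{-k\delta}$ for every $k$. Hence
$$\bar\rho_n^2\asymp\frac1n\sum_{k=0}^K2^{k(1-2\delta)}+n^{-2\delta},$$
which gives the three cases. ∎
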